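# Coarse Labels, Fine Teacher: Minimax Token-Level Risk Bounds for Distilling from a Weak Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rawat et al. (2024) bound the risk of a language model (LM) distilled from a teacher on $N$ sequences of $T$ tokens. Their bound decays with $n=NT$ only under a stability assumption, then at rate $n^{-1/2}$, and it multiplies the teacher's error by the full range of the loss. We show that the observed tokens need only locate the student to a resolution $\gamma$, with the teacher supplying the rest. The teacher's error is then multiplied by $\gamma$, or truncated at $\gamma^2$ in the well-specified case. The estimation cost is the entropy of the student class at scale $\gamma$, divided by $n$. Our bound allows arbitrary dependence among tokens and adapts to the best $\gamma$. Among classes of given, at least logarithmic, entropy, it is minimax optimal up to constants in the well-specified case and up to a logarithm in general. For entropy $\gamma^{-a}$, a well-specified student whose teacher errs on an unknown fraction $p$ of the contexts attains the rate $p^{a/(2+a)}n^{-2/(2+a)}$. Our main learner is a computationally inefficient mixture that consults the teacher at test time. We also analyze two variants that use the teacher only during training.

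## 1 Introduction

Pre-training a large LM is expensive, and a smaller LM trained on similar data is often at hand. Rawat et al. (2024) found that knowledge distillation (KD) from such a model can improve the larger one. They explained this through risk bounds in which soft labels reduce variance at the price of bias, and argued that a small teacher should be followed only on the "easy" contexts that it models well.

Their bounds do not capture this selective use. The bias term is proportional to the teacher's average error, so a teacher that fails badly on some contexts is penalized however good it is elsewhere. The easy contexts are also unknown to the learner. This leaves a basic question:

> *What is the smallest risk attainable from $NT$ dependent tokens and a teacher that is reliable only on an unknown part of the data?*

We answer it by giving the two kinds of supervision different jobs. We partition the student class into small cells. The teacher chooses a prediction inside each cell, and the observed tokens choose among cells. A wrong teacher can then do no more harm than the diameter of a cell. Cai and Pu (2024) used a related clipping idea for Hölder regression. Our contributions are as follows.

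(i) We prove a high-probability, token-level excess risk bound with no stability assumption. Both its bias and its complexity term are evaluated at the best resolution (cf. Sec. 3.1).

(ii) We prove matching lower bounds that apply to all learners (cf. Sec. 3.2).

(iii) We give an instance where the estimator of Rawat et al. has constant excess risk for every distillation weight and temperature, while ours has $O(\log N/n)$ (cf. Sec. 3.3). We also reduce the bias term under their own assumptions, with a student that stays in the class (cf. Sec. 3.4).

## 2 Background

**Language modeling.** We observe $N$ independent sequences $x^{(i)}\sim D$ in $\mathcal V^T$, where $\mathcal V$ is a finite vocabulary, and set $n=NT$. A context $c$ is a prefix of length less than $T$. For an LM $P$, write $P_c=P(\cdot\mid c)$. Let $\mu$ be the law of $x_{<t}$ when $x\sim D$ and $t$ is uniform on $[T]$. The risk is the per-token cross-entropy on fresh sequences:
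$$R(P)=-\tfrac1T\,\mathbb E_{x\sim D}\log P(x)=\mathbb E_{c\sim\mu}\,\mathsf{CE}(D_c,P_c).$$
The students are $\{P_\theta:\theta\in\Theta\}$, and $R(\theta)=R(P_\theta)$. We call the problem *well-specified* if $D=P_\theta$ for some $\theta\in\Theta$. The teacher is a fixed LM $Q$ with average error
$$\varepsilon=\mathbb E_{c\sim\mu}\,\mathsf{TV}(D_c,Q_c).$$

**Knowledge distillation.** For $\omega\in[0,1]$, the KD loss is
$$\ell^\omega(x;\theta)=\tfrac1T\sum_t\mathsf{CE}\big((1-\omega)\mathbb 1_{x_t}+\omega Q_{x_{<t}},\,P_{\theta,x_{<t}}\big).$$
Its sample and population means are $R_N^\omega(\theta)$ and $R^\omega(\theta)$. Using a temperature $\rho>0$ means replacing $Q_c$ by its normalized $\rho$-th power.

**The bound of Rawat et al.** Their *stability assumption* requires that, for each $\theta$, the increments of the martingale $\mathbb E[\ell^\omega(x;\theta)\mid x_{\le t}]$ be bounded by $C$ and have conditional variances at most $V_t$. Suppose also that $\Theta$ is finite and $|\log P_{\theta,c}(v)|\le M$. Their Theorem 3.5 states that, with probability at least $1-\delta$, the minimizer $\hat\theta$ of $R_N^\omega$ satisfies
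$$R(\hat\theta)\le R_N^\omega(\hat\theta)+\sqrt{\frac{2\sum_tV_t\log(|\Theta|/\delta)}{N}}+\frac{2C\log(|\Theta|/\delta)}{3N}+4M\omega\varepsilon.\tag{1}$$
The last three terms also bound the excess risk, up to constants. They give a rate in $n$ when $C=O(1/T)$ and $V_t=O(1/T^2)$.

## 3 Theoretical analysis: How much can a weak teacher help?

Write $\operatorname{osc}f=\max f-\min f$. For positive distributions $p,p'$ on $\mathcal V$, let $d(p,p')=\operatorname{osc}\log(p/p')$. This is a metric, and it is at most twice the sup-norm distance between logits. For $A\subseteq\Theta$, put
$$\Delta_c(A)=\sup_{\theta,\theta'\in A}d(P_{\theta,c},P_{\theta',c}),\qquad \operatorname{diam}(A)=\max_c\Delta_c(A).$$

**Assumption 3.1.** The students have full support, and $\operatorname{diam}(\Theta)\le\gamma_0$ for some $0<\gamma_0<\infty$.

This holds with $\gamma_0=2M$ in the setting of (1). We assume nothing about $D$ or $Q$.

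Let $\gamma_j=2^{-j}\gamma_0$. Fix finite partitions $\mathcal A_0=\{\Theta\},\mathcal A_1,\dots$ of $\Theta$ such that the cells of $\mathcal A_j$ have diameter at most $\gamma_j$. These exist because there are finitely many contexts, and they need not be nested. Let $0=H_0\le H_1\le\cdots$ satisfy $H_j\ge\log|\mathcal A_j|$. Let $A_j(\theta)$ be the cell of $\mathcal A_j$ containing $\theta$. All proofs are in Appendix A.

### 3.1 A token-level excess risk bound without stability

With $\Delta_c=\Delta_c(A_j(\theta))\le\gamma_j$, define the bias at level $j$ by
$$B_j(\theta)=\mathbb E_{c\sim\mu}\min\Big\{\mathsf{KL}(D_c\|Q_c),\ \ \Delta_c\mathsf{TV}(D_c,Q_c),\ \ \Delta_c\mathsf{TV}(D_c,P_{\theta,c})+\frac{\Delta_c^2}{8}\Big\}.$$
The minimum is taken separately at each context. For $\delta\in(0,1]$, define the estimation cost
$$\lambda_j=\big(2+4\log(1/\delta)\big)\,\frac{3H_j+\log\big(3N(j+1)(j+2)\big)}{n}.$$
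Let $j_*$ be the largest $j$ with $\lambda_j\le\gamma_j^2$, or $0$ if there is none.

**Theorem 3.2.** *Under Assumption 3.1, let $\hat P$ be the output of Algorithm 1 (Sec. 4). With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$ and $J\ge0$,*
$$R(\hat P)-R(\theta)\le B_J(\theta)+\Psi_J,\qquad \Psi_J:=\lambda_{\min(J,j_*)}+3\sum_{j_*<j\le J}\gamma_j\sqrt{\lambda_j}.\tag{2}$$
*The same inequality holds for $\mathbb ER(\hat P)$. Moreover,*
$$\Psi_J\le7\lambda_J\qquad\text{and}\qquad\Psi_J\le\lambda_0+3\sum_{j=1}^J\min\big\{\lambda_j,\gamma_j\sqrt{\lambda_j}\big\}.\tag{3}$$

**Remark 3.3 (Comparison with (1)).** Take a finite class, with $M$ and $\delta$ fixed. Choosing $J=0$ gives excess risk at most $2M\varepsilon+O(\log(3N)/n)$. Choosing $\gamma_J\approx1/n$ gives $O(\log(3n|\Theta|)/n)$. These are the counterparts of $\omega=1$ and $\omega=0$, now with a fast token-level rate and no stability assumption. The gain from a weak teacher comes from the levels in between, where the bias is at most $\gamma_J\varepsilon$ *and* the complexity is only $H_J$. Since (1) concerns a different estimator and uses instance-specific variances, (2) does not imply it on every instance.

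Choosing $J$ well gives two explicit bounds. Let $b_j=\mathbb E_{c\sim\mu}\min\{\mathsf{KL}(D_c\|Q_c),\gamma_j^2\}$.

**Corollary 3.4.** *The following hold on the event of Theorem 3.2, and in expectation. In the well-specified case,*
$$R(\hat P)-R(D)\le7\lambda_0+11\sup_{j\ge1}\min\{b_j,\lambda_j\}.\tag{4}$$
*For arbitrary $D$,*
$$R(\hat P)-\inf_\theta R(\theta)\le\lambda_0+3\sum_{j\ge1}\min\big\{\gamma_j\varepsilon,\ \gamma_j\sqrt{\lambda_j},\ \lambda_j\big\}.\tag{5}$$

### 3.2 Matching lower bounds

**Theorem 3.5.** *Let $N\ge1$, $T\ge2$, $\gamma\in(0,1]$ and $H\ge4\log(24/\gamma)$. In each case below, there are a vocabulary, a teacher, a class $\Theta$ with $\operatorname{diam}(\Theta)\le\gamma$ and $\log|\Theta|\le H$, and a finite family of data distributions with the stated property. Every learner, even one that knows all of these and may output any LM, satisfies*
$$\mathbb ER(\hat P)-\min_\theta R(\theta)\ge r/200$$
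*for some $D$ in the family.*

*(a) Given any finitely supported random variable $\xi\ge0$, each $D$ is well-specified, and $\mathsf{KL}(D_c\|Q_c)$ is stochastically dominated by $\xi$ under $c\sim\mu$. Here*
$$r=\min\{\mathbb E\min(\xi,\gamma^2),\ H/n\}.$$

*(b) Given any $\varepsilon\in(0,1]$, the teacher's average error is at most $\varepsilon$ for each $D$. Here*
$$r=\min\{\gamma\varepsilon,\ \gamma\sqrt{H/n},\ H/n\}.$$

This class has entropy zero at scales above $\gamma$ and at most $H$ below. It therefore obeys every nonincreasing entropy bound that equals $H$ at $\gamma$. Consequently, each term of (4) and (5) with $\gamma_j\le1$ is a minimax lower bound up to a constant, provided $H_j$ dominates the logarithms above.

Under this proviso, (4) is sharp for every entropy profile and every distribution of teacher errors. The bound (5) is sharp up to the number of scales. That number is $O(\log(\gamma_0n))$, because the terms with $\gamma_j\le1/n$ sum to at most $2/n$.

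**Corollary 3.6.** *Fix $a>0$ and $\gamma_0\ge1$, and let $T\ge2$. Consider all vocabularies and all classes satisfying Assumption 3.1 that admit partitions of diameter $\gamma$ and log-size at most $\gamma^{-a}$ for every $\gamma>0$. Suppose that $np$, respectively $n\varepsilon$, exceeds a constant depending on $a$. Up to factors depending on $(a,\gamma_0)$ and an additive $O(\log^2n/n)$, the minimax expected excess risk is as follows.*

| Data | Teacher | Rate |
|---|---|---|
| well-specified | exact outside an unknown set of $\mu$-mass $\le p$ | $p^{\frac a{2+a}}n^{-\frac2{2+a}}$ |
| arbitrary | error at most $\varepsilon\le n^{-1/(2+a)}$ | $\varepsilon^{\frac a{1+a}}n^{-\frac1{1+a}}$ |
| arbitrary, $a<2$ | error at most $\varepsilon$, with $\varepsilon>n^{-1/(2+a)}$ | $n^{-\frac2{2+a}}$ |
| arbitrary, $a>2$ | error at most $\varepsilon$, with $\varepsilon>n^{-1/(2+a)}$ | $\varepsilon^{1-\frac2a}n^{-\frac1a}$ |

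In the first row, the teacher's own excess risk can be of order $p$, while learning without a teacher gives $n^{-2/(2+a)}$. The optimal rate is far below both whenever $1/n\ll p\ll1$. The last two rows show a transition: under misspecification, a teacher with large error improves the worst-case risk by more than a constant when $a>2$, but not when $a<2$.

### 3.3 Out-performing every loss mixture

The improvement cannot be obtained by analyzing the estimator in (1) more carefully. Let $\hat\theta_{\omega,\rho}$ be any minimizer of $R_N^\omega$ at temperature $\rho$.

**Proposition 3.7.** *For all $N,T\ge2$ there is a well-specified problem with finite $\Theta$ such that $R(Q)-R(D)\ge1/8$ and*
$$\mathbb E\inf_{\omega\in[0,1],\,\rho>0}\big[R(\hat\theta_{\omega,\rho})-R(D)\big]\ge10^{-3}.$$
*On the same problem, Algorithm 1 with $H_1=\log2$ has excess risk $O(\log(e/\delta)\log N/n)$ with probability at least $1-\delta$.*

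### 3.4 Removing the teacher at test time

An assumption-free token-level bound requires leaving the class $\Theta$. Without an informative teacher, learners with values in $\Theta$ can suffer per-token excess risk $\Omega(N^{-1/2})$ (Xu et al., 2026). Cells remain useful, however, for learners that deploy only students.

**Proposition 3.8.** *Let $\Theta$ be finite, fix $J$, and put $K=|\mathcal A_J|$. Given $2N$ sequences, the following guarantees hold with probability at least $1-\delta$ for learners that evaluate the teacher only on training prefixes.*

*(a) Suppose the stability assumption holds for $\omega\in\{0,1\}$, with bounds $C_\omega$ and $\sum_tV_t=\sigma_\omega^2$. Put*
$$\Gamma_\omega(m)=\sqrt{2\sigma_\omega^2\log(4m/\delta)/N}+2C_\omega\log(4m/\delta)/(3N).$$
*There is a learner with output $\hat\theta\in\Theta$ and*
$$R(\hat\theta)-\min_\theta R(\theta)\le\gamma_J\varepsilon+2\Gamma_1(|\Theta|)+2\Gamma_0(K).$$

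*(b) Suppose instead that $D=P_{\theta^*}$ with $\theta^*\in\Theta$, and that $\gamma_J\le1$. There is a learner whose output is a mixture of $K$ students and which satisfies, up to a universal constant,*
$$R(\hat P)-R(D)\lesssim B_J(\theta^*)+\frac{\log(e/\delta)\log(3NK)}{n}+\frac{\gamma_J^2\log(3|\Theta|/\delta)}{N}.$$

Part (a) is in the setting of (1). It replaces the bias $4M\varepsilon$ of pure distillation by $\gamma_J\varepsilon$, and it pays for hard-label noise only through $\log K$.

## 4 Distillation within cells

**Algorithm 1.** *Input:* the sample, the teacher, the partitions and $\delta$.

1. **Distill within each cell.** For every cell $A$ and context $c$, let $h_{A,c}$ minimize $\mathsf{CE}(Q_c,\cdot)$ over the closed convex hull of $\{P_{\theta,c}:\theta\in A\}$. This defines an LM $h_A$.

2. **Form candidates.** For $j\le j_*$, let $\mathcal F_j$ list the models $h_A$ with $A\in\mathcal A_j$. For $j>j_*$, set $\beta_j=\gamma_j/(2\sqrt{\lambda_j})$. Let $\mathcal F_j$ list one model for each triple $(A,A',A'')\in\mathcal A_{j_*}\times\mathcal A_j\times\mathcal A_{j-1}$, namely
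$$f_c(v)\propto h_{A,c}(v)\,\big(h_{A',c}(v)/h_{A'',c}(v)\big)^{1/\beta_j}.$$
Give each $f\in\mathcal F_j$ prior weight $\pi(f)=1/\big((j+1)(j+2)|\mathcal F_j|\big)$.

3. **Aggregate using the observed tokens.** Start from $w_1=\pi$. For $i=1,\dots,N$, set
$$W_i=\sum_fw_i(f)f,\qquad P_i=\frac{NW_i+W_1}{N+1},\qquad w_{i+1}(f)\propto w_i(f)\Big(1+\frac{f(x^{(i)})}{P_i(x^{(i)})}\Big).$$
Output $\hat P=\frac1N\sum_iP_i$.

**Selective distillation without selection.** Step 1 never classifies contexts as easy or hard. Where the teacher is accurate, $h_A$ is nearly as good as every student in the cell. Where it is inaccurate, $h_A$ still stays within the cell's diameter of each of them.

**Fine scales and dependence.** Step 2 is a form of chaining: each candidate amplifies one fine-scale correction, and Lemma A.2 shows that one such correction suffices. The mixtures in Step 3 are distributions over whole sequences. Hence $\hat P$ reweights its components as it reads a test prefix, which is why no stability assumption is needed.

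## 5 Related work

**Theory of distillation.** The bias–variance view behind (1) builds on Menon et al. (2021) and Dao et al. (2021). Recent work studies efficiency in generalized linear models (Xie et al., 2026), optimal prediction mixing (Dang et al., 2026), and bias correction through residuals (Yamamoto and Wainwright, 2026). To our knowledge, minimax rates in terms of both class entropy and teacher error were not previously known for general classes.

**Learning with a reference predictor.** The closest idea is the confidence thresholding of Cai and Pu (2024). They clip a biased estimate to a confidence band and obtain the product of band width and $L_1$ bias, which is the counterpart of our $\gamma\varepsilon$. Their minimax results concern well-specified Hölder regression with a design density bounded below. That condition supplies the bands and permits faster rates than are possible for arbitrary context laws. Zhou (2026) obtains the minimum of a black box's squared error and the usual nonparametric rate. Our cells need no confidence band, and our bounds cover misspecification and dependent tokens.

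**Autoregressive learning without a teacher.** Lotfi et al. (2024) give token-level bounds on the training contexts. Xu et al. (2026) prove joint-KL oracle inequalities whose per-token remainder has order $\log|\Theta|/N$ for shared-parameter classes. Averaged mixtures give $\log|\Theta|/n$ in expectation (Yang and Barron, 1999; Catoni, 2004), so that teacher-free rate is not our contribution. The exponents at $p=\varepsilon=1$ are also familiar (Cesa-Bianchi and Lugosi, 2001; Rakhlin et al., 2017).

**Tools.** Lemma A.1 uses the optimality condition for reverse information projections (Li, 1999). Lemma A.2 applies the single-term randomized telescoping of Rhee and Glynn (2015) to a chain; see Gaillard and Gerchinovitz (2015) for another algorithmic use of chaining. Step 3 is a smoothed Soft-Bayes update (Orseau et al., 2017), analyzed with the shifted-loss idea of van der Hoeven et al. (2023).

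## 6 Conclusion

The worst-case value of a teacher is governed by its error at the resolution that the observed tokens can resolve. This yields token-level rates without stability and shows when a weak teacher helps a stronger student.

Several limitations remain. Algorithm 1 is not computationally efficient. For infinite classes we use uniform covers of the logits, whereas the sequence-level theorem of Rawat et al. uses an empirical growth function. Our lower bounds are worst-case over classes, with vocabularies that grow with $H$. A logarithmic gap remains in (5), for example at $a=2$.

## Appendix A: Deferred proofs from Section 3

We use two standard facts, for distributions $p,q$ and a real function $u$ on $\mathcal V$. The second includes Hoeffding's lemma.
$$|\mathbb E_pu-\mathbb E_qu|\le\mathsf{TV}(p,q)\operatorname{osc}u,\qquad \mathbb E_pu\le\log\mathbb E_pe^u\le\mathbb E_pu+\tfrac18(\operatorname{osc}u)^2.\tag{6}$$
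Applying the upper bound to $u=\log(q/p)$ gives $\mathsf{KL}(p\|q)\le d(p,q)^2/8$ for positive $p,q$.

### A.1 Proof of Theorem 3.2

We first control the bias of Step 1.

**Lemma A.1.** *Let $A=A_j(\theta)$. Then $d(h_{A,c},P_{\theta,c})\le\Delta_c(A)$ for every $c$, and $R(h_A)-R(\theta)\le B_j(\theta)$.*

*Proof.* Fix $c$, and write $p=P_{\theta,c}$, $q=Q_c$ and $\Delta=\Delta_c(A)$. The distributions $p'$ satisfying
$$p'(v)p(v')\le e^\Delta p'(v')p(v)\quad\text{for all }v,v'$$
form a compact convex set of positive distributions. This set contains the predictions of all students in $A$. Hence the minimizer $h=h_{A,c}$ exists, and $u=\log(p/h)$ has $\operatorname{osc}u\le\Delta$.

The derivative of $\mathsf{CE}(q,(1-t)h+tp)$ at $t=0$ is nonnegative. This says that $\mathbb E_qe^u\le1$, and so $\mathbb E_qu\le0$. The excess loss at $c$ is $\mathbb E_{D_c}u$. The variational formula for $\mathsf{KL}$ and (6) give
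$$\begin{aligned}
\mathbb E_{D_c}u&\le\mathsf{KL}(D_c\|q)+\log\mathbb E_qe^u\le\mathsf{KL}(D_c\|q),\\
\mathbb E_{D_c}u&\le\mathbb E_qu+\Delta\,\mathsf{TV}(D_c,q)\le\Delta\,\mathsf{TV}(D_c,q),\\
\mathbb E_{D_c}u&\le\mathsf{KL}(p\|h)+\Delta\,\mathsf{TV}(D_c,p)\le\Delta^2/8+\Delta\,\mathsf{TV}(D_c,p).
\end{aligned}$$
Take the minimum and average over $c\sim\mu$. ∎

The next lemma justifies Step 2.

**Lemma A.2.** *Let $h_i,\dots,h_J$ be positive LMs with $d(h_{j,c},h_{j-1,c})\le r_j$ for all $c$. For $i<j\le J$, let $\beta_j>0$ satisfy $\sum_j\beta_j\le1$, and put $f_{j,c}\propto h_{i,c}(h_{j,c}/h_{j-1,c})^{1/\beta_j}$. Then*
$$\Big(1-\sum_j\beta_j\Big)R(h_i)+\sum_j\beta_jR(f_j)\le R(h_J)+\sum_j\frac{r_j^2}{8\beta_j}.$$

*Proof.* Fix a context, suppressed from the notation, and a token $v$. The log-loss of the distribution proportional to $h_ie^w$ is
$$L(w)=-\log h_i(v)-w(v)+\log\mathbb E_{h_i}e^w.$$
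Let $\bar L(w)=-\log h_i(v)-w(v)+\mathbb E_{h_i}w$, which is affine in $w$. By (6),
$$\bar L(w)\le L(w)\le\bar L(w)+(\operatorname{osc}w)^2/8.$$
Let $w$ equal $\beta_j^{-1}\log(h_j/h_{j-1})$ with probability $\beta_j$, and $0$ with the remaining probability. Its mean is $\bar w=\log(h_J/h_i)$. Therefore
$$\mathbb EL(w)\le\bar L(\bar w)+\sum_j\frac{r_j^2}{8\beta_j}\le-\log h_J(v)+\sum_j\frac{r_j^2}{8\beta_j}.$$
Average over $c\sim\mu$ and $v\sim D_c$. ∎

The last lemma handles Step 3. Its bound does not involve the range of the loss.

**Lemma A.3.** *Run Step 3 on a countable family of positive LMs with prior $\pi$. Fix a member $f$, and put $m=\log(3N/\pi(f))$. With probability at least $1-\delta$,*
$$R(\hat P)-R(f)\le(2+4\log(1/\delta))\,m/n.$$
*Also, $\mathbb ER(\hat P)-R(f)\le2m/n$.*

*Proof.* Let $z_i=\log(f(x^{(i)})/P_i(x^{(i)}))$ and $\psi(z)=\log((1+e^z)/2)$. The update is $w_{i+1}(f)=w_i(f)e^{\psi(z_i)}/Z_i$, where
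$$Z_i=\tfrac12\big(1+W_i(x^{(i)})/P_i(x^{(i)})\big)\le1+\tfrac1{2N}.$$
Since $w_{N+1}(f)\le1$,
$$\sum_i\psi(z_i)\le\log(1/\pi(f))+\tfrac12\le m.\tag{7}$$
Moreover, $P_i\ge\pi(f)f/(N+1)$, so $z_i\le m$.

Put $\eta=1/(2m)\le1/2$. For $z\le m$, let $t=\eta z\le1/2$. As $\psi$ is convex with $\psi(0)=0$, we have $\psi(2t)\le2\eta\psi(z)$. Hence
$$e^{-2\eta\psi(z)}\le e^{-\psi(2t)}=1-\tanh t\le(1-t/2)^2.$$
The last step uses $\tanh t\ge t$ for $t\le0$, and $\tanh t\ge t-t^3/3\ge t-t^2/4$ for $0\le t\le1/2$. Thus $e^{-\eta\psi(z)}\le1-\eta z/2$.

The conditional mean of $z_i$ given the earlier sequences is $\bar z_i=T(R(P_i)-R(f))$. The conditional mean of $e^{-\eta\psi(z_i)}$ is therefore at most $e^{-\eta\bar z_i/2}$. Iterating,
$$\mathbb E\exp\Big(\eta\sum_i\big(\bar z_i/2-\psi(z_i)\big)\Big)\le1.$$
Markov's inequality and (7) give $\sum_i\bar z_i\le2m+4m\log(1/\delta)$ with probability at least $1-\delta$. Since $\psi(z)\ge z/2$, (7) also gives $\mathbb E\sum_i\bar z_i\le2m$. Both claims follow from $R(\hat P)\le\frac1N\sum_iR(P_i)$. ∎

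*Proof of Theorem 3.2.* Let
$$G=\min_{j\ge0}\ \min_{f\in\mathcal F_j}\{R(f)+\lambda_j\}.$$
The minimum is attained because each $\mathcal F_j$ is finite, $R\ge0$ and $\lambda_j\to\infty$. The minimizer does not depend on the sample. Since $|\mathcal F_j|\le e^{3H_j}$, Lemma A.3 gives $R(\hat P)\le G$ with probability at least $1-\delta$, and $\mathbb ER(\hat P)\le G$.

Fix $\theta$ and $J$, and write $h_j=h_{A_j(\theta)}$. If $J\le j_*$, then $G\le R(h_J)+\lambda_J$, and Lemma A.1 gives (2).

Now let $J>j_*$. We have $\beta_{j_*+1}<1/2$ and $\beta_{j+1}\le\beta_j/2$, so $\sum_{j>j_*}\beta_j<1$. By Lemma A.1 and the triangle inequality through $P_{\theta,c}$,
$$d(h_{j,c},h_{j-1,c})\le\gamma_j+\gamma_{j-1}=3\gamma_j.$$
Apply Lemma A.2 with $i=j_*$. Each $f_j$ belongs to $\mathcal F_j$, and a minimum is at most a weighted average. Hence
$$G\le R(h_J)+\lambda_{j_*}+\sum_{j_*<j\le J}\Big(\frac{9\gamma_j^2}{8\beta_j}+\beta_j\lambda_j\Big)=R(h_J)+\lambda_{j_*}+\frac{11}4\sum_{j_*<j\le J}\gamma_j\sqrt{\lambda_j}.$$
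Lemma A.1 again gives (2).

For the first part of (3), note that when $J>j_*$,
$$\sum_{j_*<j\le J}\gamma_j\sqrt{\lambda_j}\le2\gamma_{j_*+1}\sqrt{\lambda_J}\le2\lambda_J.$$
For the second, $\min\{\lambda_j,\gamma_j\sqrt{\lambda_j}\}$ equals $\lambda_j$ when $1\le j\le j_*$ and equals $\gamma_j\sqrt{\lambda_j}$ when $j>j_*$. ∎

### A.2 Proof of Corollary 3.4

For (4), take $\theta$ with $P_\theta=D$, so that $B_j(\theta)\le b_j$. Let $J+1$ be the first $j\ge1$ with $b_j\le\lambda_j$. Then
$$b_J\le4b_{J+1}=4\min\{b_{J+1},\lambda_{J+1}\}.$$
Either $J=0$ or $\lambda_J=\min\{b_J,\lambda_J\}$. Now use $\Psi_J\le7\lambda_J$.

For (5), let $J+1$ be the first $j\ge1$ at which $\gamma_j\varepsilon$ attains the three-way minimum. Then $B_J(\theta)\le2\gamma_{J+1}\varepsilon$. For $1\le j\le J$, that minimum equals $\min\{\lambda_j,\gamma_j\sqrt{\lambda_j}\}$. Now use the second part of (3).

Both indices exist because $\gamma_j\to0$ and $\lambda_j\to\infty$. ∎

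### A.3 Proof of Theorem 3.5

**Construction.** Let $L=2^d$ be the least power of two with $L\ge(20/\gamma)^4$, so that $\log L\le4\log(24/\gamma)\le H$. Let $K=\lfloor H/\log L\rfloor$, so that $H/2\le K\log L\le H$. We will choose a finitely supported random pair $(s,g)$ satisfying
$$0\le g\le s\le1,\qquad g\le\gamma/5,\qquad L^{-1/4}s\le g/4,\qquad\mathbb Es^2\le H/(8n).\tag{8}$$

A token is a pair $(u,y)$ with $y\in\{\pm1\}$ and $u=(k,z,s,g)$. Here $k$ is uniform on $[K]$, $z$ is uniform on $\{0,1\}^d$, and $k$, $z$ and $(s,g)$ are independent. In every model, $u_t$ has this law independently of the past and of $y_t$, and $y_1$ is uniform.

Let $\chi_b(z)=(-1)^{\langle b,z\rangle}$ for $b\in\{0,1\}^d$, and let $\alpha\in(\{0,1\}^d)^K$. For $t\ge2$ and $u_{t-1}=(k,z,s,g)$, the conditional mean of $y_t$ is

- $s\chi_{\alpha_k}(z)$ under the data distribution $D_\alpha$;
- $g\chi_{\alpha_k}(z)$ under the student $P_\alpha$;
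- $0$ under the teacher.

Thus $\log|\Theta|\le H$ and $\operatorname{diam}(\Theta)\le4\operatorname{artanh}(\gamma/5)\le\gamma$. Draw $\alpha$ uniformly.

**The learner's gain over the teacher.** Let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),$$
and recall that $x^2/2\le I(x)\le x^2$. Fix a test position $t\ge2$, with $u_{t-1}=(k,z,s,g)$. Let $m$ be the posterior mean of $\chi_{\alpha_k}(z)$ given the sample and the test prefix. The posterior predictive distribution is optimal for log-loss. So every learner's expected loss at this position is at least the teacher's loss minus $\mathbb EI(sm)$, and $\mathbb EI(sm)\le\mathbb E[s^2|m|]$.

The information about $\alpha$ consists of $n'\le2n$ pairs, each formed by a $u$ and the label that follows it. Index them by $i$. They are i.i.d. given $\alpha$ and independent of the current $u_{t-1}$. Condition on $(k,s,g)$, and put
$$\Lambda_b=\prod_{i:\,k_i=k}\big(1+s_iy_i\chi_b(z_i)\big).$$
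Then $m=\sum_b\Lambda_b\chi_b(z)\big/\sum_b\Lambda_b$.

Let $\mathbb E_0$ refer to the law in which the labels with $k_i=k$ are replaced by independent uniform signs. The actual law has density $L^{-1}\sum_b\Lambda_b$ with respect to it. By Cauchy–Schwarz and orthogonality of the $\chi_b$ in $z$,
$$\mathbb E[\,|m|\mid k,s,g]=\mathbb E_0\Big|\frac1L\sum_b\Lambda_b\chi_b(z)\Big|\le\Big(\frac1{L^2}\sum_b\mathbb E_0\Lambda_b^2\Big)^{1/2}=\Big(\frac{(1+\mathbb Es^2/K)^{n'}}L\Big)^{1/2}.$$
By (8), $n'\mathbb Es^2/K\le H/(4K)\le\frac12\log L$, so the right side is at most $L^{-1/4}$. The learner therefore gains at most $L^{-1/4}\mathbb Es^2\le\mathbb E[sg]/4$.

**The student's gain over the teacher.** At the same position, $P_\alpha$ gains
$$\mathbb E\big[I(g)+(s-g)\operatorname{artanh}g\big]\ge\mathbb E[sg-g^2/2]\ge\mathbb E[sg]/2.$$
At $t=1$ the student is optimal. Since $(T-1)/T\ge1/2$, the learner's excess risk, averaged over $\alpha$, is at least $\mathbb E[sg]/8$.

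**Case (a).** Take $s=g=\sqrt{\tau\min(\xi,\gamma^2/25)}$, where $\tau\in(0,1]$ is the largest value for which $\mathbb Es^2\le H/(8n)$. Then (8) holds and $D_\alpha=P_\alpha$. The teacher's KL error is $0$ at the empty context and $I(s)\le\xi$ elsewhere. Finally,
$$\mathbb E[sg]=\min\{\mathbb E\min(\xi,\gamma^2/25),\ H/(8n)\}\ge r/25.$$

**Case (b).** Put
$$\eta=\min\Big\{\varepsilon,\sqrt{\tfrac H{8n}},\tfrac{5H}{8n\gamma}\Big\},\qquad s_0=\max\{\gamma/5,\eta\}.$$
Let $(s,g)=(s_0,\gamma/5)$ with probability $\eta/s_0$, and $(0,0)$ otherwise. Then $\mathbb Es^2=\eta s_0\le H/(8n)$, and (8) holds. The teacher's average error is at most $\mathbb Es/2\le\varepsilon$. Finally, $\mathbb E[sg]=\eta\gamma/5\ge r/15$. ∎

### A.4 Proof of Corollary 3.6

Use Corollary 3.4 in expectation, with $\delta=1$. Each minimum in (4) and (5) is concave in $\lambda_j$ and vanishes at zero, so it is subadditive in $\lambda_j$. The logarithmic part of $\lambda_j$ therefore contributes $O(\log^2n/n)$ in total. In the first row, $b_j\le p\gamma_j^2$.

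With $\gamma^{-a}/n$ in place of $\lambda_j$, the terms are maximized, in the order of the rows, at
$$\gamma=(np)^{-1/(2+a)},\qquad(n\varepsilon)^{-1/(1+a)},\qquad n^{-1/(2+a)},\qquad(n\varepsilon^2)^{-1/a}.$$
They decay geometrically on both sides of these scales, which gives the upper bounds.

For the lower bounds, apply Theorem 3.5 at the same $\gamma$ with $H=\gamma^{-a}$, taking $\xi\sim\mathrm{Bernoulli}(p)$ in the first row. Its hypotheses hold once $\gamma$ is below a constant depending on $a$. ∎

### A.5 Proof of Proposition 3.7

Let $K=N(T-1)$. Use tokens $(u,y)$ as in Appendix A.3, but now let $u=0$ with probability $1/2$ and let $u$ be uniform on $[K]$ otherwise. A student $(b,\alpha)\in\{\pm1\}\times\{\pm1\}^K$ gives the next label mean $b/2$ after $u=0$, and mean $\alpha_k/4$ after $u=k$. The data distribution has all signs equal to $+1$. The teacher differs from it only in having $b=-1$.

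A wrong $b$ costs at least $\frac12\cdot\frac12\cdot\frac12\log3\ge\frac18$ in risk. Each wrong $\alpha_k$ costs at least $\frac12\cdot\frac1{2K}\cdot\frac14\log\frac53\ge\frac1{32K}$.

**Algorithm 1.** Take $\gamma_0=2\log3$, and let $\mathcal A_1$ split $\Theta$ according to $b$. Its cells have diameter $2\log(5/3)\le\gamma_1$. After $u=0$ their local diameter is zero, and at all other contexts the teacher is exact. So $B_1$ vanishes at the true student, and the excess risk is at most $7\lambda_1$.

**The KD minimizer.** At temperature $\rho$, the teacher's label means are $-\tau_0$ after $u=0$ and $\tau_1$ after $u\ge1$, where $\tau_0>\tau_1>0$. The objective separates over the signs. Each sign is chosen to agree with the sum of
$$(1-\omega)y+\omega\cdot(\text{teacher's mean})$$
over its training contexts, whenever that sum is nonzero.

Let $X$ count the values $k\in[K]$ that precede exactly one training label, that label being $-1$. Let $E$ be the event that $u=0$ precedes some training label.

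- If $\omega\tau_1<1-\omega$, then all $X$ of these signs are wrong.
- Otherwise $\omega\tau_0>1-\omega$, and $b$ is wrong on $E$.

For all $(\omega,\rho)$ at once, the excess risk is thus at least $X\mathbb 1_E/(32K)$.

The sample contains $K\ge2$ i.i.d. pairs. A given $k$ occurs exactly once with probability $\frac12(1-\frac1{2K})^{K-1}\ge\frac14$. Given this, its label is $-1$ with probability $3/8$, and independently $E$ occurs with probability at least $1/2$. Hence $\mathbb E[X\mathbb 1_E]\ge3K/64$, and the expected excess risk is at least $3/2048>10^{-3}$. ∎

### A.6 Proof of Proposition 3.8

Split the sample into two halves. Let $\theta^*$ minimize $R$ over $\Theta$, and let $A^*=A_J(\theta^*)$.

**Part (a).** For each $A\in\mathcal A_J$, let $\hat\theta_A$ minimize $R_N^1$ over $A$ on the first half. Let $\hat\theta$ minimize $R_N^0$ over these $K$ students on the second half.

We use Freedman's (1975) inequality: a martingale with increments bounded by $C$ and total conditional variance at most $v$ deviates from its start by at most $\sqrt{2vt}+2Ct/3$, with probability at least $1-2e^{-t}$. Apply it to the $NT$ increments of each half, conditioning on the first half when treating the second. By union bounds, with probability at least $1-\delta$,
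$$R^1(\hat\theta_{A^*})-R^1(\theta^*)\le2\Gamma_1(|\Theta|),\qquad R(\hat\theta)-R(\hat\theta_{A^*})\le2\Gamma_0(K).$$
The function $u_c=\log(P_{\theta^*,c}/P_{\hat\theta_{A^*},c})$ has oscillation at most $\gamma_J$. So (6) gives
$$\big[R(\hat\theta_{A^*})-R(\theta^*)\big]-\big[R^1(\hat\theta_{A^*})-R^1(\theta^*)\big]=\mathbb E_{c\sim\mu}\big[\mathbb E_{D_c}u_c-\mathbb E_{Q_c}u_c\big]\le\gamma_J\varepsilon.$$
Adding the three inequalities proves the claim.

**Part (b).** Write $\mathsf H^2(p,q)=\sum_v(\sqrt{p(v)}-\sqrt{q(v)})^2\le\mathsf{KL}(p\|q)$. Let $\hat\theta_A\in A$ minimize the sum of $\mathsf H^2(h_{A,c},P_{\theta,c})$ over the prefixes of the first half. Run Step 3 on these $K$ students, using the second half and a uniform prior.

For $\theta\in A^*$ and a sequence $x$, let $Y_\theta(x)$ and $Z(x)$ be the averages over its $T$ contexts of $\mathsf H^2(D_c,P_{\theta,c})$ and $\mathsf H^2(D_c,h_{A^*,c})$, respectively. Both lie in $[0,\gamma_J^2/8]$, and Lemma A.1 gives $\mathbb EZ\le B_J(\theta^*)$.

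By minimality and the triangle inequality, the sample mean of $Y_{\hat\theta_{A^*}}$ is at most four times that of $Z$. Multiplicative Chernoff bounds over the $N$ independent sequences, with a union bound over $A^*$, then give with probability at least $1-\delta/2$
$$\mathbb E_xY_{\hat\theta_{A^*}}(x)\lesssim B_J(\theta^*)+\gamma_J^2\log(3|\Theta|/\delta)/N.$$
Since $\gamma_J\le1$, likelihood ratios within $A^*$ lie in $[1/e,e]$. On this interval $r\log r-r+1\lesssim(\sqrt r-1)^2$, so $\mathsf{KL}\lesssim\mathsf H^2$. The same bound therefore holds for $R(\hat\theta_{A^*})-R(D)$. Applying Lemma A.3 with confidence parameter $\delta/2$, conditionally on the first half, completes the proof. ∎
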